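# Age-of-Information in Long Clocked Networks: The Price of Unequal Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fresh information can be at the end of a line of $n$ periodically clocked stages whose periods differ. Every period is at least one time unit. Otherwise, the periods, the offsets and the resolution of the time grid may be chosen freely. Without transmission failures and with pairwise distinct periods, the smallest possible mean Age-of-Information lies between $\sqrt n/2$ and $\sqrt{2n}$. If every action succeeds independently with a fixed probability $p\in(0,1)$ and neighboring periods differ, the smallest possible mean exceeds that of a synchronous line by $c_n(\sigma^2n^2\ln n)^{1/3}$. Here $\sigma^2=(1-p)/p^2$ and $1-o(1)\le c_n\le(9/8)^{1/3}+o(1)$, so this excess is determined up to about 4%. In both models, the usual additive formula predicts a linear cost instead. Finally, in the failure-free model, pairwise distinct periods of at most polynomially many time slots force a mean of at least $n^{1-o(1)}$.

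## I. Introduction & Related Research

The Age-of-Information (AoI) is the time that has passed since the data held by a receiver was sampled [2]. In many technical systems this data crosses a chain of components, each of which acts only at the ticks of its own clock. If all clocks share one period, their offsets can be aligned so that an update never waits between stages. If the offsets are random, each stage adds half a period on average.

Schöffauer and Wunder [1] studied the case between these extremes: three deterministic clocks with possibly different periods, with and without transmission failures. They showed that the mean AoI is half the sum of the relevant periods, up to corrections from common divisors and a term for the failures. For three clocks these corrections are moderate. In a long line they might accumulate, and a designer might arrange them on purpose. This raises the question of how much waiting unequal periods really force.

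Our **contribution** is to answer this question in both models, for lines of $n$ clocks with periods $T_j\ge1$ on a freely chosen time grid. Let $p\in(0,1)$ be the fixed success probability, $\mu=(1-p)/p$ and $\sigma^2=(1-p)/p^2$. The mean AoI behaves as follows.

| Clocks | Without failures | With failures |
|---|---|---|
| All periods 1, aligned | $1/2$ | $n\mu+1/2$ |
| Random offsets | at least $n/2$ | at least $n\mu+n/2$ |
| Pairwise distinct periods, best design | between $\sqrt n/2$ and $\sqrt{2n}$ | $n\mu+c_n(\sigma^2n^2\ln n)^{1/3}$ |

The last row is new, and $1-o(1)\le c_n\le(9/8)^{1/3}+o(1)$. Its lower bounds hold for all offsets and all divisibility relations among the periods. With failures, the lower bound only needs neighboring periods to differ. We also show that, without failures, a saving by a power of $n$ is impossible when the pairwise distinct periods span only polynomially many slots.

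As for **related research**, the closest work is [1]. For lines driven by independent renewal processes, Yates [3] and Kaswan and Ulukus [4] proved that the mean AoI is a sum of contributions of the individual hops. They assume continuous and non-arithmetic inter-update times, respectively. It is noted in [4] that the formula favors periodic updating, which its proof does not cover. Ayan et al. [5] computed the AoI distribution on lossy lines with one common period.

In real-time systems, the same recursion describes chains of periodic tasks. Latencies of given chains are analyzed in [6], and optimal offsets for harmonic and semi-harmonic periods are found in [7]. Our Lemma 1(ii) is a mean-value analogue of the equivalence of data age and reaction time in [8]. Integer relations between frequencies, which drive our first construction, also govern the commutators of two rounding maps [9]. We know of no earlier bounds that determine the growth of the optimal AoI for unequal periods.

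We use the following **notation**:

- $\{x\}=x-\lfloor x\rfloor$ is the fractional part, $x_+=\max(x,0)$, and $\bar p=1-p$.
- Asymptotic statements refer to $n\to\infty$ with $p$ fixed. Implied constants may depend on $p$, but not on periods or offsets.

## II. Basic System Model

A *line* consists of stages $1,\dots,n$. Stage $j$ has a clock with period $T_j\ge1$, frequency $\lambda_j=1/T_j$ and an arbitrary offset. Periods and offsets are rational, so all ticks lie on a common time grid.

The **basic model** has the following rules:

- At each of its ticks, stage $n$ takes a fresh sample.
- At each of its ticks, stage $j<n$ overwrites its buffer with that of stage $j+1$.
- Actions are instant and always succeed. Simultaneous actions are executed in the order $n,\dots,1$.

Let $\alpha$ be the AoI at stage 1 at a uniformly random time. The system of [1] has $n=3$. There the AoI is read only at the ticks of clock 1, which lowers the mean by exactly $T_1/2$.

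To compute $\alpha$, we trace the current update back to its source and flip the time axis. The flipped ticks of clock $j$ form a set
$$\Gamma_j=\{x:\ \lambda_jx\equiv\theta_j \pmod 1\}.$$
Let $X_0$ be uniform on $[0,\Pi)$, where $\Pi$ is a common multiple of the periods. Then
$$X_j=\min\big(\Gamma_j\cap[X_{j-1},\infty)\big),\qquad \alpha=X_n-X_0. \tag{1}$$

## III. Extended System Model

In the **extended model**, every tick succeeds independently with probability $p\in(0,1)$. A failed tick leaves the buffer unchanged. In contrast to [1], failures may occur at every stage. Fixed transmission times can be absorbed into the offsets and only add their sum to $\alpha$, so we omit them.

The numbers $G_1,\dots,G_n$ of failed ticks met while tracing an update back are independent of each other and of $X_0$. They satisfy $\mathbb P(G_j=k)=p\bar p^k$, with mean $\mu$ and variance $\sigma^2$. Starting from $Y_0=X_0$, the recursion becomes
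$$X_j=\min\big(\Gamma_j\cap[Y_{j-1},\infty)\big),\qquad Y_j=X_j+G_jT_j,\qquad \alpha=Y_n-Y_0. \tag{2}$$
We call this sequence the *walk*. Its waiting times are $w_j=X_{j+1}-Y_j\in[0,T_{j+1})$. For $1\le j<n$ we have $Y_j\in\Gamma_j$, and therefore
$$w_j=T_{j+1}\big\{\theta_{j+1}-\theta_j+(\lambda_j-\lambda_{j+1})Y_j\big\}. \tag{3}$$

## IV. Results for the Basic Model

> **Theorem 1.** Consider the basic model and any $n\ge1$.
>
> (a) If $T_1,\dots,T_n$ has a strictly monotone subsequence of length $\ell$, then $\mathbb E[\alpha]\ge\ell/2$ for all offsets. In particular, pairwise distinct periods imply $\mathbb E[\alpha]\ge\sqrt n/2$.
>
> (b) There is a line with pairwise distinct periods such that $\mathbb E[\alpha]\le\sqrt{2n}$, and $\alpha<2\sqrt{2n}$ at all times.

By part (a), sorting the stages by period forces a linear AoI. The construction in part (b) starts from two slow clocks with frequencies $f$ and $f'$. Clocks with frequencies $af+bf'$, for integers $a,b\ge0$, can then be added at no cost, provided that they are sorted by $b/a$. Quadratically many of these frequencies are at most 1.

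For example, the periods $3,\frac32,\frac65,2,1$ with zero offsets give $\mathbb E[\alpha]=2$, whereas half their sum is $4.35$. All proofs are in the appendix.

## V. Results for the Extended Model

The preceding construction relies on exact timing, which failures destroy. Nevertheless, the cost of unequal periods remains sublinear.

> **Theorem 2.** Consider the extended model with fixed $p\in(0,1)$, and let $\Omega_n=(\sigma^2n^2\ln n)^{1/3}$.
>
> (a) Uniformly over all lines with $T_j\ne T_{j+1}$ for every $j<n$,
> $$\mathbb E[\alpha]\ge n\mu+(1-o(1))\,\Omega_n .$$
>
> (b) There are lines with pairwise distinct periods, all of size $1+o(1)$, such that
> $$\mathbb E[\alpha]\le n\mu+\big((9/8)^{1/3}+o(1)\big)\,\Omega_n .$$

Note that $(9/8)^{1/3}<1.041$. The following heuristic, a barrier-escape estimate in the spirit of Kramers [10], explains the formula.

Neighbors whose frequencies differ by $1/H$ nearly coincide once every $H$ time units. Waiting for such a coincidence costs $H/2$ on average. Failures then make the update drift away from it, so the offsets must provide some slack $v$ per hop. If the update escapes anyway, it loses another $H$ time units. This happens with probability about $\exp(-v^2H/\sigma^2)$ per $H$ hops, which calls for $v\approx\sigma\sqrt{\ln(n/H)/H}$. Minimizing $H/2+nv$ gives the value in part (b).

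Part (a) must rule out every other design, including designs whose frequency differences and slack vary along the line. Its proof follows a potential that averages the upper quantiles of the walk on a logarithmic scale. The potential is a distortion functional in the sense of [11], chosen so that its increment under geometric failures can be computed exactly.

## VI. Approximation Error

The natural additive approximation for a long line is
$$\hat{\mathbb E}[\alpha]=\Big(\mu+\frac12\Big)\sum_{j=1}^nT_j,$$
with $\mu=0$ in the basic model. It is exact on average over independent uniform offsets. For the lines of Theorem 1(b), it is too large by a factor of at least $\sqrt{n/8}$. For the lines of Theorem 2(b), the relative error $(\mathbb E[\alpha]-\hat{\mathbb E}[\alpha])/\mathbb E[\alpha]$ tends to $-p/(2\bar p)$.

Both constructions use a very fine time grid. In the basic model this is unavoidable.

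> **Theorem 3.** For all $K,\varepsilon>0$ there is $c>0$ with the following property. In the basic model, let the periods be pairwise distinct integer multiples of a common slot length, each at most $n^K$ slots long. Then $\mathbb E[\alpha]\ge c\,n^{1-\varepsilon}$ for all offsets.

For such lines with periods in $[1,2]$, the additive approximation is therefore correct up to a factor $n^{o(1)}$.

Theorem 3 depends on the clocks being exactly periodic on the grid. If a jitter of less than one slot is allowed, both constructions work on every grid with slot length at most 1. Indeed, rounding all ticks down to the grid preserves every chain of successive actions, and so increases the AoI by less than one slot.

## VII. Conclusion

With freely chosen periods $T_j\ge1$, offsets and time grid, pairwise distinct periods cost $\Theta(\sqrt n)$ in mean AoI without failures. With a fixed failure probability, they cost $\Theta(n^{2/3}(\ln n)^{1/3})$. We have not determined the exact constants. A factor $2\sqrt2$ remains in the first case, and a factor $(9/8)^{1/3}$ in the second.

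## VIII. Appendix

**Lemma 1.** In the basic model:

(i) Deleting a clock never increases $\alpha$.

(ii) Reversing the order of the clocks and replacing each $\Gamma_j$ by $-\Gamma_j$ leaves $\mathbb E[\alpha]$ unchanged.

*Proof.* Each rounding map in (1) is nondecreasing and at least the identity, which gives (i).

For (ii), let $F(x)$ be the value of $X_n$ when $X_0=x$. Let $\tilde F(y)$ result from rounding $y$ down to $\Gamma_n,\dots,\Gamma_1$ in turn. Both $F(x)\le y$ and $x\le\tilde F(y)$ say that there are $t_j\in\Gamma_j$ with $x\le t_1\le\dots\le t_n\le y$. Hence the planar regions $x\le y<F(x)$ and $\tilde F(y)<x\le y$ coincide. Their area modulo translation by $(\Pi,\Pi)$ is
$$\int_0^\Pi(F(x)-x)\,dx=\int_0^\Pi(y-\tilde F(y))\,dy.$$
After division by $\Pi$, the two sides are the means of the two lines. ∎

The next lemma is Bernstein's inequality [12, Sec. 2.8] for geometric variables.

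**Lemma 2.** There is $C=C(p)$ such that, for all $|a_i|\le4$ and $t>0$,
$$\mathbb P\Big(\Big|\sum_i a_i(G_i-\mu)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2\sum_i a_i^2+Ct}\Big).$$

For $\epsilon>0$ and a finite measure $\nu$ on $[0,\infty)$ with total mass $|\nu|$, define the potential
$$\Psi(\nu)=\int_0^\infty\ln\Big(1+\frac{\nu((y,\infty))}{\epsilon}\Big)\,dy .$$
Removing mass $k$ at position $y$ lowers $\Psi$ by at most $ky/\epsilon$.

**Lemma 3.** Let $\nu$ have finite support in the progression $x_i=x_0+iT$, $i\ge0$, where $x_0\ge0$ and $T\ge1$. Let $\nu'$ be its convolution with the law of $G_1T$. Let $\nu''$ be the image of $\nu'$ under a nondecreasing map $y\mapsto y+w(y)$, with $w\ge0$ bounded. Put
$$q=\ln(1+|\nu|/\epsilon),\qquad b_i=\epsilon+\nu'([x_i,\infty)),\qquad \rho_i=\ln(b_i/b_{i+1})\ge0 .$$
Then $\sum_i\rho_i=q$ and
$$\Psi(\nu'')\ge\Psi(\nu)+\mu q+\sum_i\Big(\frac{\sigma^2}{2}\rho_i^2+\rho_iw(x_i)\Big). \tag{4}$$

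*Proof.* The sum of the $\rho_i$ telescopes to $q$. Put $a_i=\epsilon+\nu([x_i,\infty))$. Since $G_1$ is memoryless, $b_{i+1}=pa_{i+1}+\bar pb_i$. Consequently
$$\ln\frac{b_{i+1}}{a_{i+1}}=\Lambda(\rho_i),\qquad \Lambda(\rho)=\ln\frac{p}{1-\bar pe^{\rho}} .$$
We have $\Psi(\nu)=x_0q+T\sum_{i\ge1}\ln(a_i/\epsilon)$, and likewise for $\nu'$ with $b_i$ in place of $a_i$. Thus $\Psi(\nu')-\Psi(\nu)=T\sum_i\Lambda(\rho_i)$.

Now $\Lambda(0)=0$, $\Lambda'(0)=\mu$, $\Lambda''(0)=\sigma^2$, and $\Lambda''$ is increasing. Hence $\Lambda(\rho)\ge\mu\rho+\sigma^2\rho^2/2$. Finally, summation by parts gives $\Psi(\nu')=\sum_i\rho_ix_i$. Because the map preserves order, it also gives $\Psi(\nu'')=\sum_i\rho_i(x_i+w(x_i))$. ∎

### Proof to Theorem 1

(a) By Lemma 1 we may assume that the line has $\ell$ clocks with $\lambda_1<\dots<\lambda_\ell$. Put $A_j=X_j-X_0$ and $\lambda_0=\theta_0=0$. The variable $\lambda_jA_j-\lambda_{j-1}A_{j-1}$ is nonnegative, and
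$$\lambda_jA_j-\lambda_{j-1}A_{j-1}\equiv\theta_j-\theta_{j-1}-(\lambda_j-\lambda_{j-1})X_0\pmod1 .$$
The right side is uniform modulo 1, since $(\lambda_j-\lambda_{j-1})\Pi$ is a nonzero integer. So the left side has mean at least $1/2$. Summing over $j$ gives $\lambda_\ell\,\mathbb E[\alpha]\ge\ell/2$, and $\lambda_\ell\le1$.

The second assertion follows because any $n$ distinct numbers contain a monotone subsequence of length at least $\sqrt n$ [13].

(b) Let $h=\lfloor\sqrt{2n}\rfloor$. For integers $a,b\ge0$ with $1\le a+b\le h$, put
$$\lambda_{a,b}=\frac a{h+1}+\frac bh=\frac{(a+b)h+b}{h(h+1)}\le1 .$$
These numbers are distinct, because $0\le b\le a+b\le h$. There are $h(h+3)/2\ge n$ of them. Take any $n$, set all offsets to zero, and order the clocks so that $b/(a+b)$ is nondecreasing.

Let $x$ be the first multiple of $h+1$ at or after $X_0$, and let $y$ be the first multiple of $h$ at or after $x$. The point
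$$t_{a,b}=\frac1{\lambda_{a,b}}\Big(\frac{ax}{h+1}+\frac{by}{h}\Big)$$
is a tick of clock $(a,b)$, since the bracket is an integer. It is also a convex combination of $x$ and $y$, in which the weight of $y$ is nondecreasing along the line. By induction, each $X_j$ is at most the corresponding $t_{a,b}$. Hence $\alpha\le y-X_0$.

The difference $x-X_0$ is uniform on $[0,h+1)$, and $y-x$ is uniform on the integers $0,\dots,h-1$. Therefore $\alpha<2h$ and $\mathbb E[\alpha]\le h$. ∎

### Proof to Theorem 2(a)

Put $N=n^{1/3}$ and $g=\ln n$, and let $n$ be large. *Step $j$* is the passage from $X_j$ to $X_{j+1}$. Its *excess* is
$$\omega_j=G_j(T_j-1)+w_j\ge0\quad(1\le j<n),\qquad \omega_0=w_0 .$$
With $W_j=\sum_{i<j}\omega_i$, we have
$$X_j=X_0+\sum_{1\le i<j}G_i+W_j,\qquad \mathbb E[\alpha]\ge n\mu+\mathbb E[W_n].$$
We may assume $\mathbb E[W_n]\le\Omega_n=o(N^2g)$. The average of the $\mathbb E[\omega_j]$ is then $o(g/N)$.

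Let $\eta_j=|\lambda_j-\lambda_{j+1}|\in(0,1)$. By (3), $Y_j$ lies within $w_j/\eta_j$ of a deterministic arithmetic progression $\mathcal L_j$ with spacing $1/\eta_j$. Hence
$$\operatorname{dist}(X_j+G_j,\mathcal L_j)\le\omega_j/\eta_j. \tag{5}$$

**1) Regular steps.** Put $\tau_0=\lceil N^2g^{-4}\rceil$. Call a step $j$ with $\tau_0<j<n-1$ *regular* if
$$\mathbb E[\omega_j+\omega_{j+1}]\le g/N\qquad\text{and}\qquad\sum_{i=j-\tau_0}^{j-1}\mathbb E[\omega_i]\le\tau_0g/N .$$
By Markov's inequality, all but $o(n)$ steps are regular. A regular step has $T_j,T_{j+1}\le1+g/(\mu N)$, and so $\eta_j\le g/(\mu N)$.

We claim that, for regular $j$ and deterministic $a\ge0$,
$$\mathbb P(W_j\ge a)=1-o(1)\quad\Longrightarrow\quad\mathbb E[W_j]\ge(1-o(1))\Big(a+\frac1{2\eta_j}\Big). \tag{6}$$
Indeed, let $U=X_0+\sum_{i\le j}G_i$. Then $\eta_jU$ is uniform modulo 1. By (5), $\eta_j(U+W_j)$ is, modulo 1, within $o(1)$ of a constant in probability. Thus $\{\eta_j(W_j-a)\}$ converges in law to the uniform distribution. On the event $W_j\ge a$ we have $W_j\ge a+\{\eta_j(W_j-a)\}/\eta_j$, which proves (6).

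Next, every regular step satisfies
$$\frac1{N^2g}\le\eta_j\le\frac{g^4}{N^2}. \tag{7}$$
The left inequality follows from (6) with $a=0$. Suppose the right one fails. The sum $S=\sum_{i=j-\tau_0}^{j}G_i$ is independent of $X_{j-\tau_0}$. By (5) and regularity,
$$\mathbb E\big[\operatorname{dist}(X_{j-\tau_0}+S,\mathcal L_j)\big]=O(N/g^3).$$
However, $S$ has standard deviation $(1+o(1))\sigma N/g^2$, whereas the spacing of $\mathcal L_j$ is at least $\mu N/g$. By the central limit theorem, $\mathbb E[\operatorname{dist}(x+S,\mathcal L_j)]$ is at least a constant times $N/g^2$, uniformly in $x$. This contradiction proves (7).

Let $\eta$ be the smallest $\eta_j$ among regular steps, attained at $j_*$. Define
$$\epsilon=\frac{g^{17}}{N},\qquad Q=\ln\Big(1+\frac1\epsilon\Big)=\Big(\frac13+o(1)\Big)g,\qquad u=\sqrt{2\sigma^2\eta Q},\qquad v=\frac23u .$$
By (7), $v$ is at least a constant times $1/N$.

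**2) Blocks.** Put $\tau=\lceil N^2g^6\rceil$, $\tau'=\lceil N^2g^3\rceil$ and $r=Ng^5$. Note that $r=o(v\tau)$.

The block starting at $s$ has a *main part*, consisting of steps $s,\dots,t-1$ with $t=s+\tau$, and a *test part*, consisting of the next $\tau'$ steps. Let $Z$ and $Z'$ be their total excesses. Call $s$ *good* if the following hold:

- At least $(1-\kappa)\tau$ steps of the main part are regular, and at least half of the test part is regular.
- $\mathbb E[Z]\le2Ng^7$ and $\mathbb E[Z']\le2Ng^4$.

If $\kappa\to0$ slowly enough, Markov's inequality shows that all but $o(n)$ indices are good. In parts 2–4 we prove that, uniformly over good $s$,
$$Z\ge(1-o(1))v\tau\quad\text{with probability }1-o(1). \tag{8}$$

Call $y\in\Gamma_t$ *calm* if the walk started at $X_t=y$ has $Z'\le r/4$ with probability at least $1/2$. Then
$$\mathbb P(X_t\text{ is not calm})\le2\,\mathbb P(Z'>r/4)=O(1/g).$$
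So, with probability $1-o(1)$, the position $X_s$ takes a value $x$ for which
$$\mathbb E[Z+Z'\mid X_s=x]\le Ng^8,\qquad \mathbb P(X_t\text{ is not calm}\mid X_s=x)\le g^{-1/2}.$$
We fix such an $x$ and condition on it until the end of part 4.

Let $\mathcal B$ be the event that $|\sum_{i=s}^{j}(G_i-\mu)|>r$ for some $s\le j<t$. Lemma 2 gives $\mathbb P(\mathcal B)\le n^{-1}$. Let $y_*$ be the smallest calm tick with $y_*\ge x+\mu\tau-r$, and put $z=y_*-x-\mu\tau\ge-r$.

If $\mathcal B$ does not occur and $X_t$ is calm, then $X_t\ge y_*$, and hence $Z\ge z-r$. This has probability $1-o(1)$, so in particular $z\le2Ng^8$. For (8), it remains to prove $z\ge(1-o(1))v\tau$.

**3) The upper tail is thin.** We show that
$$\mathbb P(X_t>y_*+r)=O(g^{12}/N). \tag{9}$$
Run the test part from a tick $y>y_*+r$ and from $y_*$, using the same variables $G_j$. Let $D_j\ge0$ be the difference of the positions $X_j$. Let $w_j$ and $w_j^*$ be the waiting times of the upper and the lower walk. Then $D_{j+1}=D_j+w_j-w_j^*$.

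Put $D^*=N^2/(2g^4)$. If $j$ is regular and $D_j\le D^*$, then $\eta_jD_j\le1/2$ by (7). Equation (3) then gives $w_j+w_j^*\ge\eta_jD_j$, so
$$D_{j+1}\ge(1+\eta)D_j-2w_j^* .$$
At every other step, $D_{j+1}\ge D_j-2w_j^*$.

Since $y_*$ is calm, $\sum_j w_j^*\le r/4$ with probability at least $1/2$. On this event, $D_j$ must exceed $D^*$ at some point. Otherwise its final value would be at least $(1+\eta)^{\tau'/2}r/2$, which exceeds $D^*$ because $\eta\tau'\ge g^2$. Once $D_j$ has exceeded $D^*$, the upper walk has $Z'\ge D^*-(y-y_*)$.

Outside $\mathcal B$ we have $X_t-y_*\le Z+2r$. By the Markov property at index $t$,
$$\tfrac12\,\mathbb P(X_t>y_*+r)\le\mathbb P(Z+Z'\ge D^*-2r)+\mathbb P(\mathcal B).$$
Now (9) follows from $\mathbb E[Z+Z']\le Ng^8$.

**4) The potential grows.** For $s\le j\le t$, put
$$\xi_j=X_j-x-\mu(j-s)+2r .$$
Kill the walk at the first $j$ with $\xi_j\notin[r,z+5r]$. Note that $z+5r\le R:=3Ng^8$.

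If $\mathcal B$ does not occur and $X_t\le y_*+r$, then $Z\le z+2r$ and the walk survives. By (9), the killing probability is therefore $O(g^{12}/N)$. Let $\nu_j$ be the sub-probability law of $\xi_j$ on the event of survival up to and including $j$.

The measure $\nu_{j+1}$ arises from $\nu_j$ by the two operations of Lemma 3, followed by a shift by $-\mu$ and the removal of killed mass. The shift lowers $\Psi$ by exactly $\mu q$, which cancels that term in (4).

To bound the loss from killing, note that $\mu(T_j-1)\le\mathbb E[\omega_j]$, with the unconditional expectation. Since $s$ is good, $T_j=O(Ng^7)$ for $s\le j\le t$. So the position at killing is at most $R+O(Ng^7)(1+\max_jG_j)$. The event $\max_jG_j>g^2$ contributes less than any fixed power of $1/n$ to its expectation. The total loss over the main part is thus
$$O(Ng^9)\cdot O(g^{12}/N)/\epsilon=O(Ng^4).$$

The last sum in (4) is always nonnegative. At a regular step, restrict it to the points $x_i\le2R$. Since $|\nu_j|\ge1/2$, $\nu_j$ is supported in $[0,R]$, and $T_j\le2$, the corresponding $\rho_i$ sum to at least $Q-\ln2-o(1)\ge Q-1$.

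These points are at least 1 apart, and $\eta_jR=o(1)$ by (7). By (3), their waiting times are therefore pairwise at least $\eta$ apart. In increasing order, these waiting times are at least $0,\eta,2\eta,\dots$. For $\rho\ge0$ we have
$$\frac{\sigma^2}2\rho^2+\rho w\ge u\rho-\frac{(u-w)_+^2}{2\sigma^2}.$$
Hence the sum is at least
$$u(Q-1)-\frac1{2\sigma^2}\sum_{k\ge0}(u-k\eta)_+^2\ \ge\ u(Q-1)-\frac{u^2}{2\sigma^2}-\frac{u^3}{6\sigma^2\eta}=(1-o(1))\,vQ .$$

We add these increments over the main part. Using $\Psi(\nu_s)\ge0$ and the support of $\nu_t$, we obtain
$$Q(z+5r)\ge\Psi(\nu_t)\ge(1-o(1))\,vQ\tau-O(Ng^4).$$
Since $r=o(v\tau)$, this gives $z\ge(1-o(1))v\tau$ and proves (8).

**5) Summation.** Choose a residue class modulo $\tau$ in which all but $o(n/\tau)$ starting indices are good. The corresponding main parts are disjoint. By (8) and Markov's inequality, with probability $1-o(1)$ all but $o(n/\tau)$ of them have excess at least $(1-o(1))v\tau$. On that event,
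$$W_{j_*}\ge vj_*-o(vn),\qquad W_n-W_{j_*}\ge v(n-j_*)-o(vn).$$
Applying (6) at $j_*$ yields $\mathbb E[W_n]\ge(1-o(1))\big(nv+\frac1{2\eta}\big)$. Finally, by the inequality of arithmetic and geometric means,
$$\frac{nv}2+\frac{nv}2+\frac1{2\eta}\ge3\Big(\frac{n^2v^2}{8\eta}\Big)^{1/3}=(3\sigma^2n^2Q)^{1/3}=(1+o(1))\,\Omega_n .$$
∎

### Proof to Theorem 2(b)

Keep $N=n^{1/3}$ and $g=\ln n$, and fix $\gamma\in(0,1)$. All other symbols are defined anew. Put
$$H=\big\lceil(\sigma^2n^2g/3)^{1/3}\big\rceil,\qquad M=\sigma\sqrt{Hg/3},\qquad v=(1+2\gamma)\frac MH,\qquad m=\lceil N\rceil .$$
Then $nv=(1+2\gamma+o(1))H$. Moreover, $\sqrt H$ and $H/m$ are both $o(M)$, and $M=o(H)$.

**1) The line.** Write $j=am+b+1$ with $0\le b<m$, and set
$$\lambda_j=1-\frac{b+a/n}{H}.$$
These frequencies are pairwise distinct. We have $1\le T_j\le1+O(m/H)\le2$ and $\sum_j(T_j-1)=o(H)$. Unless $m\mid j$, we have $\lambda_j-\lambda_{j+1}=1/H$.

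Let $c_j=\sum_{i=1}^j(\mu T_i+v)$, with $c_0=0$. Choose $\theta_1=0$ and $\theta_{j+1}=\theta_j-\lceil c_j\rceil/H$. By (3),
$$w_j=T_{j+1}\Big\{\frac{Y_j-\lceil c_j\rceil}{H}\Big\}\qquad(m\nmid j). \tag{10}$$

**2) A random barrier.** Let $\eta=\max_jT_j/H=(1+o(1))/H$. Put $e_j=2$ if $m\mid j$, including $j=0$, and $e_j=0$ otherwise. Put $\zeta_j=(G_j-\mu)T_j$ for $1\le j\le n$, and $\zeta_j=0$ for $j>n$. Define
$$S_j=\sum_{l\ge1}\frac{\zeta_{j+l}}{(1+\eta)^l},\qquad B_j=\sum_{l\ge1}\frac{v-e_{j+l-1}}{(1+\eta)^l}-S_j .$$
The deterministic part of $B_j$ equals $v/\eta-O(1+H/m)=(1+2\gamma+o(1))M$. Also,
$$B_{j+1}=(1+\eta)B_j+e_j+\zeta_{j+1}-v .$$
Hence $d_j=Y_j-c_j-B_j$ satisfies
$$d_{j+1}=d_j+w_j-\eta B_j-e_j. \tag{11}$$

For every integer $k$ we claim that
$$B_j\ge3\ \text{ and }\ d_j\le kH\quad\Longrightarrow\quad d_{j+1}\le kH. \tag{12}$$
Put $y=Y_j-c_j-kH\le B_j$. By (11), we need $y+w_j\le(1+\eta)B_j+e_j$. There are three cases.

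- If $m\mid j$, then $w_j\le2=e_j$.
- If $y<1$, then $y+w_j<3\le B_j$.
- Otherwise $0\le Y_j-\lceil c_j\rceil-kH\le y$, and (10) gives $w_j\le\eta y$.

This proves (12).

**3) The barrier rarely fails.** Cut the indices into consecutive segments of length $\ell=\lfloor H/g^2\rfloor$; the last one may be shorter. Call a segment *bad* if $S_j>(1+\gamma)M$ at its first index. The variance of $S_j$ is at most $(1+o(1))\sigma^2H/2$. By Lemma 2, each segment is bad with probability at most $n^{-(1+\gamma)^2/3+o(1)}$. There are $n^{1/3+o(1)}$ segments, so the number $J$ of bad ones satisfies $\mathbb E[J]=o(1)$.

For $|j-j'|\le\ell$, the squared coefficients of $S_j-S_{j'}$ sum to $O(\ell+\eta\ell^2)=O(H/g^2)$. Apply Lemma 2 and a union bound. Outside an event $\mathcal B$ of probability at most $n^{-2}$, we then have, for all such indices,
$$|S_j-S_{j'}|\le\sqrt H\qquad\text{and}\qquad|B_j|\le2g\sqrt H .$$

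Suppose $\mathcal B$ does not occur. Throughout a segment that is not bad, $B_j\ge(\gamma-o(1))M\ge3$, so (12) applies. During a bad segment, (11) shows that $d_j$ grows by at most $3\ell\le H$. Therefore
$$d_n\le H\lceil d_0/H\rceil+HJ .$$

**4) The mean.** Take $\Pi$ to be a multiple of $H$. Then $d_0=X_0-B_0$ is uniform modulo $H$, since $X_0$ and $B_0$ are independent. So $H\lceil d_0/H\rceil-d_0$ has mean $H/2$.

We have $\alpha=c_n+d_n-d_0+B_n-B_0$. The event $\mathcal B$ contributes $O(1)$ to $\mathbb E[\alpha]$ by the Cauchy–Schwarz inequality, because $\mathbb E[\alpha^2]=O(n^2)$. Thus
$$\mathbb E[\alpha]\le c_n+\frac H2+o(H)=n\mu+\Big(\frac32+2\gamma+o(1)\Big)H .$$
Now $\frac32H=((9/8)^{1/3}+o(1))\Omega_n$. Letting $\gamma$ tend to zero sufficiently slowly completes the proof. ∎

### Proof to Theorem 3

Put $L=\mathbb E[\alpha]\ge1/2$. We may assume $L\le n/800$. Let $m=\lfloor n/(400L)\rfloor$, so that $m\ge n/(800L)$. The line contains at least $n/(2m)$ disjoint runs of $m$ consecutive clocks. One of them, say $i+1,\dots,i+m$, satisfies $\mathbb E[X_{i+m}-X_i]\le1/200$.

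With probability at least $1/2$, we have both $X_{i+m}-X_i\le1/50$ and $X_i-X_0\le4L$. On this event, every clock of the run ticks in the interval $[X_i,X_i+1/50]$. The function
$$f(t)=\sum_{j=i+1}^{i+m}\exp\big(2\pi\sqrt{-1}\,(\lambda_jt-\theta_j)\big)$$
then has real part at least $m/2$ on that whole interval.

Fix an integer $k>1/\varepsilon$, and let $M_k$ be the time average of $|f|^{2k}$. Integrating $|f|^{2k}$ over $[X_0,X_0+4L+1]$ and taking expectations gives
$$(4L+1)M_k\ge\frac{(m/2)^{2k}}{100}. \tag{13}$$

Let $\mathcal S$ be the set of the $m$ periods of the run, measured in slots. By orthogonality, $M_k$ is at most the number of solutions of
$$\frac1{q_1}+\dots+\frac1{q_k}=\frac1{q_{k+1}}+\dots+\frac1{q_{2k}},\qquad q_1,\dots,q_{2k}\in\mathcal S .$$
We count these using an observation familiar from [14]: a prime power that divides one $q_j$ must divide at least two of them. Otherwise a single term would have strictly smallest valuation at that prime and could not cancel.

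For $I\subseteq\{1,\dots,2k\}$ with $|I|\ge2$, define $d_I$ as follows. It contains one factor $\ell$ for each power $\ell^a$, $a\ge1$, of a prime $\ell$ that divides exactly those $q_j$ with $j\in I$. Then $q_j=\prod_{I\ni j}d_I$. The solutions thus correspond injectively to a family $\mathcal F$ of tuples $(d_I)$.

Let $\mathcal F_j$ be the projection of $\mathcal F$ onto the coordinates $I\ni j$. Shearer's product theorem [15] states that if every coordinate occurs in at least two of the projections, then $|\mathcal F|^2\le\prod_j|\mathcal F_j|$. An element of $\mathcal F_j$ is an ordered factorization of a member of $\mathcal S$ into at most $2^{2k}$ factors. Members of $\mathcal S$ are at most $n^K$, so the divisor bound gives $|\mathcal F_j|\le m\,n^{o(1)}$, where $o(1)$ depends only on $k$ and $K$. Hence $M_k\le m^kn^{o(1)}$.

Together with (13), this yields $m\le n^{1/k+o(1)}$. Therefore $L\ge n/(800m)\ge n^{1-1/k-o(1)}$. Adjusting the constant $c$ for bounded $n$ proves the theorem. ∎
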